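# Limits of the Membership Inference Power Law for Convex Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The vulnerability of fine-tuned classifiers to membership inference has been observed to follow a power law in the number $S$ of examples per class, with a smaller exponent in the worst case than on average. We ask which exponents are possible. We consider loss-threshold attacks on a logistic or softmax head of fixed size, trained to exact optimality with weight decay on a random half of a fixed pool. For every pool whose features are not all zero, we prove that the sum of the squared per-example advantages lies between two positive constants that depend only on the size of the head. The root-mean-square vulnerability is therefore always $\Theta(S^{-1/2})$, and the product of the average and worst-case vulnerabilities is $\Omega(1/S)$. The two exponents must satisfy $\beta_{\rm avg}\ge 1/2$ and $\beta_{\rm avg}+\beta_{\max}\le 1$. Every such pair with $\beta_{\max}>0$ is attained by a logistic head on bounded two-dimensional features.

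## 1 Introduction

Membership inference attacks (MIAs; Shokri et al., 2017; Carlini et al., 2022a) measure how much a model reveals about its training examples. Differential privacy (DP; Dwork et al., 2006) limits this by adding noise. Without noise, an example is hidden only by the randomness of the other training data, and one would like to know how quickly that protection grows with the dataset.

Tobaben et al. (2025) found that the attacker's advantage against a fine-tuned head follows a power law in the number $S$ of examples per class. For a classifier built from Gaussian class means, they derived the exponent $1/2$, both on average and for each fixed example. For trained heads at false positive rate $0.1$, they measured about $0.51$ on average but only $0.27$ for the most vulnerable example.

In this paper, we ask how far a better loss, regularizer or feature extractor can improve this law. Let $V_i$ be the advantage of the best loss-threshold attack on example $i$ when each example of a fixed pool is used with probability $1/2$. For every nondegenerate exact convex minimizer whose dimension and pseudo-dimension are bounded, we prove

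$$c\;\le\;\sum_i V_i^2\;\le\;c'. \tag{1}$$

The constants do not depend on the pool, its size, or the strength of regularization. Design choices can move vulnerability between examples, but they change the total in (1) by at most a constant factor. In particular, if the average exponent exceeds $1/2$, the worst-case exponent falls below $1/2$ by at least as much.

**Related work.** Per-example vulnerability has been computed for empirical means (Azize and Basu, 2025; Tobaben et al., 2025) and Gaussian linear regression (Dorseuil et al., 2026). Tan et al. (2023) analyze logistic regression in a high-dimensional Gaussian model. Aubinais et al. (2023) prove $O(n^{-1/2})$ upper bounds on the average advantage for empirical means and discrete data, and lower bounds for learners that overfit. Even et al. (2026) bound the average loss gap of underparameterized models from above.

Tracing and information lower bounds apply to accurate learners on specially chosen, typically high-dimensional distributions (Dwork et al., 2015; Attias et al., 2024; Voitovych et al., 2025; Yueksel, 2026). Our lower bound holds on every pool, assumes neither accuracy nor overfitting, and uses one black-box query. We know of no earlier bound with these properties.

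The closest mathematical precedent is due to Gotsman and Linial (1994): a linear threshold function has Fourier weight at least $1/2$ in degrees zero and one (see also De et al., 2012). With one parameter, the event that a convex minimizer exceeds a given value is a linear threshold function of the membership bits. This structure is lost with two or more parameters, and our lower bound is an analogue of their inequality for that case. The upper bound in (1) is a standard uniform convergence argument.

**List of contributions.**

1. *A lower bound for convex heads:* We prove (1) without smoothness, moment or distributional assumptions. For smooth, strongly convex objectives we also give an explicit lower bound, inverse polynomial in the dimension and pseudo-dimension and inverse polylogarithmic in the condition number (Section 3.3).
2. *A trade-off between the average and the worst case:* We deduce that the product of the two vulnerabilities is $\Omega(1/S)$ for a head of fixed size (Section 3.4).
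3. *Matching examples:* We realize every permitted pair of positive exponents with a logistic head and a fixed distribution of bounded features (Section 4).

## 2 Background

**Notation.** The pool has $N$ examples from $C$ classes, and $S=N/(2C)$. The head has parameter $\theta\in\mathbb R^d$, and $\ell_i(\theta)$ is its loss on example $i$. We write $\|\cdot\|$ for the Euclidean norm and $K$ for a positive absolute constant that may change between occurrences.

**Membership protocol.** The membership vector $\sigma$ is uniform on $\{0,1\}^N$, and the learner returns $\hat\theta=\hat\theta(\sigma)$. This is the independent-inclusion form of the protocol used to evaluate the Likelihood Ratio Attack (LiRA; Carlini et al., 2022a). Probabilities are taken with the pool fixed unless stated otherwise.

**Measuring MIA vulnerability.** A threshold attack declares example $i$ a member when $\ell_i(\hat\theta)\le\tau$, where $\tau$ may depend on $i$. LiRA with a shared variance has this form when its score is a monotone function of the loss. Define

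$$V_i=\sup_\tau\Big\{\Pr(\ell_i(\hat\theta)\le\tau\mid\sigma_i=1)-\Pr(\ell_i(\hat\theta)\le\tau\mid\sigma_i=0)\Big\}.$$

This is the largest gap between the true positive rate (TPR) and the false positive rate (FPR). Put $V=(V_i)_i$, $V_{\rm avg}=N^{-1}\sum_iV_i$ and $V_{\max}=\max_iV_i$.

Let $V_i(\alpha)$ be the largest $\mathrm{TPR}-\mathrm{FPR}$ of a randomized threshold with $\mathrm{FPR}=\alpha$. Mixing a threshold with $\tau=\pm\infty$ shows that

$$\min(\alpha,1-\alpha)\,V_i\le V_i(\alpha)\le V_i.$$

All our rates therefore also hold for randomized thresholds at any fixed FPR in $(0,1)$.

**Pseudo-dimension.** Let $D\ge1$ bound the size of every set $J$ of examples for which some thresholds make $\theta\mapsto(\mathbf 1[\ell_i(\theta)\le\tau_i])_{i\in J}$ take all $2^{|J|}$ values. If each loss is a monotone function of a linear score, as for logistic and hinge loss, we may take $D=d$. For softmax cross-entropy, $D$ is bounded by a polynomial in $d$, whatever the pool (Karpinski and Macintyre, 1997).

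## 3 Theoretical analysis

We study how much the trained head improves its objective over a fixed reference head. If no threshold attack works, this gain is insensitive to the membership bits. Convexity then rules out such insensitivity.

### 3.1 Preliminaries

A *convex learner* returns the minimizer of

$$L_\sigma(\theta)=R(\theta)+\sum_{i=1}^N\sigma_i\ell_i(\theta),$$

where $R,\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ are convex and every $L_\sigma$ has a unique minimizer. The regularizer may depend on the pool, but not on $\sigma$. For $0<\delta\le1/2$, the learner is *$\delta$-nondegenerate* if no single output has probability greater than $1-\delta$. Some such condition is necessary, because a constant learner reveals nothing.

**Lemma 1 (Nondegeneracy).** *If $R$ and all $\ell_i$ are differentiable, a convex learner is either constant or $1/2$-nondegenerate. In the constant case every $\nabla\ell_i$ vanishes at the output.*

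*Proof.* Suppose $\Pr(\hat\theta=\theta)>1/2$. For each $i$, two membership vectors differing only in bit $i$ both give $\theta$. Hence $\nabla\ell_i(\theta)=0$ for all $i$, so $\nabla R(\theta)=0$ and $\hat\theta\equiv\theta$. ∎

Logistic and softmax losses have nonvanishing gradients whenever the feature vector is nonzero. With weight decay, these heads are thus $1/2$-nondegenerate on every pool whose features are not all zero. The same holds for the class-mean model with class sums divided by $S$, which corresponds to $\ell_i(\theta)=-\langle x_i,\theta_{y_i}\rangle$ and $R(\theta)=S\|\theta\|^2/2$.

### 3.2 Vulnerability and influence

Each $L_\sigma$ has bounded sublevel sets, so their average $R+\frac12\sum_i\ell_i$ has a minimizer $\theta^*$. Let $\sigma^i$ be $\sigma$ with bit $i$ flipped. For a scale $\rho>0$, define

$$M(\sigma)=\frac{L_\sigma(\theta^*)-L_\sigma(\hat\theta(\sigma))}{\rho},\qquad \chi=e^{-M},\qquad I_i=\mathbb E|\chi(\sigma)-\chi(\sigma^i)|.$$

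We call $I=(I_i)_i$ the *influence vector at scale $\rho$*.

**Lemma 2 (Influence forces vulnerability).** *For every $\zeta\in(0,1]$ there is $\eta=\eta(d,D,\zeta)>0$ such that, for every convex learner and every scale, $\|I\|\ge\zeta$ implies $\|V\|\ge\eta$.*

*Proof.* See Appendix A.3.

**Lemma 3 (Convexity forces influence or vulnerability).** *There is $\zeta=\zeta(d,\delta)\in(0,1]$ such that every $\delta$-nondegenerate convex learner has a scale at which $\max(\|V\|,\|I\|)\ge\zeta$.*

*Proof.* See Appendix A.4.

### 3.3 The total squared vulnerability

**Theorem 4 (Lower bound on every pool).** *There is $c=c(d,D,\delta)>0$ such that every $\delta$-nondegenerate convex learner with $d$ parameters and pseudo-dimension at most $D$ satisfies*

$$\sum_{i=1}^NV_i^2\ge c.$$

*Proof.* Take $\zeta$ from Lemma 3 and the corresponding $\eta$ from Lemma 2. Then $\|V\|\ge\min(\zeta,\eta)$. ∎

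This constant is very small. A condition number bound gives an explicit one.

**Theorem 5 (Explicit lower bound).** *Consider a nonconstant convex learner with differentiable $R$ and $\ell_i$. Suppose that $R$ is $\lambda$-strongly convex and $R+\sum_i\ell_i$ has a $\kappa\lambda$-Lipschitz gradient. With $m=d+D$,*

$$\sum_{i=1}^NV_i^2\ge\frac1{Km^3\log^4(m\kappa)}.$$

*Proof.* See Appendix A.5.

**Proposition 6 (Upper bound).** *Any training algorithm, possibly randomized, for losses of pseudo-dimension at most $D$ satisfies $\sum_iV_i^2\le KD$.*

*Proof.* See Appendix A.6.

**Remark 7.** The constant in Theorem 4 must decay with $d$. There are $1/2$-nondegenerate convex learners with $D\le d$ and $\sum_iV_i^2=O(\log d/d)$. Without convexity the sum can be arbitrarily small even when $d=D=1$. Both examples are in Appendix A.7.

### 3.4 Average-case and worst-case vulnerability

**Corollary 8 (Trade-off).** *Under the assumptions of Theorem 4,*

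$$V_{\rm avg}\le\sqrt{\frac{KD}{2CS}},\qquad V_{\max}\ge\sqrt{\frac{c}{2CS}},\qquad V_{\rm avg}V_{\max}\ge\frac{c}{2CS}.$$

*Suppose that along a sequence of such learners, with $C,d,D,\delta$ fixed and $S\to\infty$, we have $V_{\rm avg}=S^{-\beta_{\rm avg}+o(1)}$ and $V_{\max}=S^{-\beta_{\max}+o(1)}$. Then*

$$\beta_{\rm avg}\ge\tfrac12,\qquad\beta_{\max}\ge0,\qquad\beta_{\rm avg}+\beta_{\max}\le1. \tag{2}$$

*Proof.* Combine Theorem 4 and Proposition 6 with
$$V_{\rm avg}^2\le N^{-1}\sum_iV_i^2\le V_{\rm avg}V_{\max}\le V_{\max}^2\le 1.\qquad∎$$

## 4 Attainable power laws

### 4.1 Logistic heads on bounded features

Region (2) is the triangle with vertices $(\frac12,\frac12)$, $(\frac12,0)$ and $(1,0)$. The next theorem shows that it cannot be replaced by a smaller closed set.

**Theorem 9 (Attainability).** *Let $(\beta_{\rm avg},\beta_{\max})$ satisfy (2) with $\beta_{\max}>0$. There is a distribution of features $x$ in the unit disc and equally likely labels $y\in\{\pm1\}$ with the following property. For an i.i.d. pool, the head with*

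$$\ell_i(\theta)=\log\big(1+e^{-y_i\langle x_i,\theta\rangle}\big),\qquad R(\theta)=\tfrac12\|\theta\|^2$$

*has $V_{\rm avg}=S^{-\beta_{\rm avg}+o(1)}$ and $V_{\max}=S^{-\beta_{\max}+o(1)}$, with probability tending to one over the pool.*

*Proof.* See Appendix B.

For instance, one feature uniform on $[-1,1]$, labeled by its sign, gives $V_{\rm avg}=S^{-2/3+o(1)}$ and $V_{\max}=S^{-1/3+o(1)}$. Other distributions make the worst-case exponent arbitrarily small. Bounded features alone therefore do not carry the worst-case square-root law from class means to trained heads.

### 4.2 Comparison with measurements and with DP

The exponents $0.51$ and $0.27$ reported by Tobaben et al. (2025) lie in the triangle. They also found that fixed quantiles of vulnerability decay at about the square-root rate while the maximum lags. This agrees with Proposition 6, by which at most $KD/v^2$ examples have $V_i\ge v$, however large the pool. Their heads were trained with finitely many Adam steps, so the comparison with our lower bound is only a consistency check.

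Noise allows a learner to leave the triangle. Take $1$-Lipschitz convex losses and $R(\theta)=N\|\theta\|^2/2$. One example moves the minimizer by at most $1/N$, as in output perturbation (Chaudhuri et al., 2011). Adding Gaussian noise with standard deviation $N^{-1/4}$ then gives $V_{\max}=O(N^{-3/4})$, although the perturbation tends to zero.

## 5 Discussion

For the learners of Theorem 4, the exponent $1/2$ is exact for the root-mean-square vulnerability. The average can decay faster only if the leakage concentrates on fewer examples. An unusually steep average-case curve thus implies a shallow worst-case curve.

The lower bound also applies after vulnerable examples are deleted from the pool, provided the learner remains nondegenerate. This resembles the privacy onion effect observed by Carlini et al. (2022b).

**Broader impact.** The results caution against choosing a fine-tuning method by its average MIA score alone.

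**Limitations.** Our bounds describe growth in $S$ for a head of fixed size. Their constants are not useful for a numerical audit, and the best dependence on $d$ is open. The lower bound concerns exact minimizers and subsampling from a fixed pool. That protocol can give higher vulnerability than fresh population samples (Jälkö et al., 2026), and we do not prove the bound for fresh samples. The upper bounds on $V_i$ concern threshold attacks and are not privacy guarantees against stronger ones.

# Supplementary Material

## A Details of Section 3

### A.1 Standard facts and normalization

Put $\varepsilon_i=2\sigma_i-1$, $m=d+D$, $x_\pm=\max(\pm x,0)$ and $[x]_w=\max(-w,\min(x,w))$. Let $\mathcal N(\mathcal H,r)$ be the Euclidean covering number of $\mathcal H\subset\mathbb R^N$. We use four standard facts.

**(F1)** If $\mathcal H\subset\prod_i[-w_i,w_i]$ has pseudo-dimension at most $D$, then $\mathcal N(\mathcal H,r)\le(K\|w\|/r)^{KD}$ for $0<r\le\|w\|$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

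**(F2)** If every vector in $\mathcal H$ has norm at most $r$, then with probability at least $1-2e^{-x}$,
$$\sup_{h\in\mathcal H}|\langle\varepsilon,h\rangle|\le K\int_0^r\sqrt{\log(2\mathcal N(\mathcal H,u))}\,du+Kr\sqrt x.$$
This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

**(F3)** By (F1) and (F2), if the vectors $(\mathbf 1[\theta\in H_i])_i$ form a class of VC dimension at most $D$, then
$$\mathbb E\sup_\theta\Big|\sum_i\varepsilon_ia_i\mathbf 1[\theta\in H_i]\Big|\le K\sqrt D\,\|a\|.$$
For halfspaces $H_i\subset\mathbb R^d$, this VC dimension is at most $d$.

**(F4)** Every probability measure on $\mathbb R^d$ has a *centerpoint*: a point such that every closed halfspace containing it has mass at least $1/(d+1)$ (Rado, 1946).

Given a scale $\rho$, translate so that $\theta^*=0$, subtract constants so that $R(0)=\ell_i(0)=0$, and divide $R$ and all losses by $\rho$. This leaves $V$ and $D$ unchanged and makes $M=-\min L_\sigma\ge0$. By uniqueness, $M>0$ exactly when $\hat\theta\ne0$.

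Choose subgradients $g_0\in\partial R(0)$ and $g_i\in\partial\ell_i(0)$ with $g_0+\frac12\sum_{i=1}^Ng_i=0$. The functions $B_0=R-\langle g_0,\cdot\rangle$ and $B_i=\ell_i-\langle g_i,\cdot\rangle$ are convex, nonnegative and zero at the origin. Moreover,

$$L_\sigma(\theta)=\tfrac12\sum_{i=1}^N\varepsilon_i\langle g_i,\theta\rangle+B_0(\theta)+\sum_{i=1}^N\sigma_iB_i(\theta). \tag{A1}$$

Let $W=\{(\langle g_i,\theta\rangle)_{i=1}^N:\theta\in\mathbb R^d\}$ and $|\theta|^2=\sum_{i=1}^N\langle g_i,\theta\rangle^2$. Let $\gamma_i$ be the length of the projection of the $i$th basis vector onto $W$. Then

$$|\langle g_i,\theta\rangle|\le\gamma_i|\theta|,\qquad\|\gamma\|^2=\dim W\le d.$$

If $W=\{0\}$ then $M\equiv0$. The hypotheses of Lemmas 2 and 3 and Theorem 5 exclude this, so we assume $\|\gamma\|\ge1$.

An *edge in direction $i$* is a pair $\{\sigma,\sigma^i\}$. Put $s_i(\sigma)=-\varepsilon_i\ell_i(\hat\theta(\sigma))$. Evaluating the objective at each end at the minimizer of the other gives

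$$-s_i(\sigma)\le M(\sigma^i)-M(\sigma)\le s_i(\sigma^i). \tag{A2}$$

In particular, the losses of example $i$ at the two ends satisfy $\ell_i^{\rm in}\le\ell_i^{\rm out}$. Since there are finitely many edges,

$$V_i=\max_\tau\Pr(\ell_i^{\rm in}\le\tau<\ell_i^{\rm out})=\max_\tau\Pr(\ell_i^{\rm in}<\tau\le\ell_i^{\rm out}). \tag{A3}$$

We write $M^i=M(\sigma^i)$ and $\chi^i=\chi(\sigma^i)$.

### A.2 A weighted inequality

**Lemma A1.** *Let $A\ge1$ and $w_i\ge A\gamma_i$ for all $i$. Put*
$$\mathcal E=\sum_i\mathbb E\big[(\chi-\chi^i)_+\min(w_i,|M^i-M|)\big].$$
*Then*
$$\|w\|\,\|V\|\ge\frac{\mathcal E}{1+\|w\|}+\mathbb E[\chi\min(2M,1)]-K(2+\|w\|)^me^{-A/K}.$$

*Proof.* Note that $\|w\|\ge A\ge1$. Define $v_i(\theta)=[\ell_i(\theta)]_{w_i}$ and $t_i=[s_i]_{w_i}=-\varepsilon_iv_i(\hat\theta)$.

**Step 1: summing over edges.** By (A3),
$$\mathbb Et_i=\tfrac12\int_{-w_i}^{w_i}\Pr(\ell_i^{\rm in}\le\tau<\ell_i^{\rm out})\,d\tau\le w_iV_i.$$
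On an edge in direction $i$, mark one end with a prime so that $M\le M'$. By (A2), $t_i+t_i'\ge0$ and $t_i'\ge\min(w_i,M'-M)$. As $\chi'\le\chi\le1$,
$$t_i+t_i'\ge\chi(t_i+t_i')\ge\chi t_i+\chi't_i'+(\chi-\chi')\min(w_i,M'-M).$$
Sum over all edges and divide by $2^N$. With $X=\sum_it_i$, we obtain $\|w\|\|V\|\ge\mathbb E[\chi X]+\mathcal E$.

Let $f(t)=t$ for $t\ge0$ and $f(t)=te^t$ for $t<0$, and put $Z=\sum_if(t_i)\ge X$. If $t_i<0$, then (A2) gives $M^i-M\ge|t_i|$. The $i$th integrand in $\mathcal E$ is then at least
$$\chi|t_i|(1-e^{-|t_i|})=\chi(f(t_i)-t_i).$$
Thus $\mathcal E\ge\mathbb E[\chi(Z-X)]$. With $\vartheta=1/(1+\|w\|)\le1/2$, it follows that

$$\|w\|\|V\|\ge\vartheta\mathcal E+\mathbb E[\chi Q],\qquad Q=\vartheta X+(1-\vartheta)Z. \tag{A4}$$

We will bound $Q$ pointwise.

**Step 2: a uniform deviation bound.** Put $\hat v_i=[v_i]_1$ and $o_i=\hat v_i-\hat v_i|\hat v_i|/4$. Let $\mathcal H$ consist of all vectors
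$$v(\theta),\qquad o(\theta),\qquad\big(\operatorname{med}(0,b_i,\hat v_i(\theta))\big)_i,$$
where $\theta\in\mathbb R^d$, $b\in W$, $\|b\|\le A$, and $\operatorname{med}$ is the median. All have norm at most $\|w\|$.

Clipping does not increase pseudo-dimension. Each of the three maps is $1$-Lipschitz in $v$ and in $b$, and $b$ ranges over a ball of dimension at most $d$ and radius at most $\|w\|$. Hence (F1) gives $\mathcal N(\mathcal H,r)\le(K\|w\|/r)^{Km}$ for $r\le\|w\|$. Define
$$\Lambda=\max\Big(1,\ \sup_{h\in\mathcal H}\frac{|\langle\varepsilon,h\rangle|}{1+\|h\|}\Big).$$
Apply (F2) to the vectors of norm at most $r$, for each power of two $r\in[1,2\|w\|]$, and take a union bound. For all $x\ge0$,
$$\Pr\big(\Lambda^2>K(m\log(2+\|w\|)+x)\big)\le e^{-x}.$$
Integrating this tail gives

$$\mathbb E(7\Lambda^2+1-A/4)_+\le K(2+\|w\|)^me^{-A/K}. \tag{A5}$$

In the next two steps, all functions of $\theta$ are evaluated at $\hat\theta$, and $a_i=\langle g_i,\hat\theta\rangle$.

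**Step 3: the case $|\hat\theta|\le A$.** Here $|a_i|\le w_i$, so $a_i\le v_i\le a_i+B_i$. By (A1),
$$Q\ge X\ge-\sum_i\varepsilon_ia_i-\sum_i\sigma_iB_i=2M+2B_0+\sum_i\sigma_iB_i\ge2M.$$

**Step 4: the case $|\hat\theta|>A$.** Put $q=\|\hat v\|$ and $U=\sum_i(t_i-1)_+$. For every real $t$,
$$f(t)\ge[t]_1+\tfrac12\big(([t]_1)_-\big)^2+(t-1)_+.$$
This is an equality for $t\ge0$. It follows from $e^t\le1+t/2$ on $[-1,0]$, and from $te^t\ge-1/e$ below $-1$. At $t=t_i$, the first two terms sum to $\hat v_i^2/4-\varepsilon_io_i$. Since $\|o\|\le q$,

$$Z\ge q^2/4-\Lambda(1+q)+U. \tag{A6}$$

We next show that $q$ or $U$ must be large. Let $r=|\hat\theta|/A>1$ and $b=a/r$, so that $\|b\|=A$ and $|b_i|\le w_i$. By (A1) and $L_\sigma(\hat\theta)\le0$, the numbers
$$T_i=\varepsilon_ib_i+2\sigma_i(\ell_i/r-b_i)$$
have nonpositive sum. Put $\bar e_i=\operatorname{med}(0,b_i,\ell_i)=\operatorname{med}(0,b_i,v_i)$. Using $\ell_i\ge rb_i$, we check that $T_i\ge\varepsilon_i\bar e_i+|b_i-\bar e_i|$:

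- If $b_i\ge0$, then $\bar e_i=b_i$ and $T_i\ge\varepsilon_ib_i$.
- If $b_i<0$ and $\sigma_i=0$, then $T_i=-b_i=-\bar e_i+|b_i-\bar e_i|$.
- If $b_i<0$ and $\sigma_i=1$, then $\ell_i/r\ge\max(b_i,\min(\ell_i,0))=\bar e_i$. Hence $T_i\ge2\bar e_i-b_i=\bar e_i+|b_i-\bar e_i|$.

Consequently $\|b-\bar e\|_1\le-\langle\varepsilon,\bar e\rangle$.

Let $e_i=[\bar e_i]_1=\operatorname{med}(0,b_i,\hat v_i)$ and $p=\bar e-e$. Then $e\in\mathcal H$ and $\|e\|\le q$. Each nonzero $p_i$ has the sign of $v_i$, and $|p_i|\le(|v_i|-1)_+$. Thus $|p_i|-\varepsilon_ip_i\le2(t_i-1)_+$, and
$$A\le\|e\|+\|b-\bar e\|_1+\|p\|_1\le q-\langle\varepsilon,e\rangle+2U\le q+\Lambda(1+q)+2U.$$
Substituting the resulting bound on $U$ into (A6) gives
$$Z\ge A/2+q^2/4-2\Lambda q-\tfrac32\Lambda\ge A/2-6\Lambda^2.$$
Also $\vartheta X\ge-\Lambda$, because $v\in\mathcal H$. Therefore $Q\ge A/4-7\Lambda^2$.

In both cases $Q\ge\min(2M,1)-(7\Lambda^2+1-A/4)_+$. The lemma follows from (A4), (A5) and $\chi\le1$. ∎

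### A.3 Proof of Lemma 2

Let $h=I/\|I\|$ and $w=A\gamma+h$, so that $\|w\|\le A\sqrt d+1$. The variable $y_i=(\chi-\chi^i)_+$ satisfies $y_i\le|M^i-M|$ and $\mathbb Ey_i=I_i/2$. Hence
$$y_i\min(w_i,|M^i-M|)\ge y_i\min(\zeta h_i,y_i)\ge\zeta h_iy_i-\zeta^2h_i^2/4.$$
Summing gives $\mathcal E\ge\zeta\|I\|/2-\zeta^2/4\ge\zeta^2/4$. By Lemma A1,
$$(A\sqrt d+1)\|V\|\ge\frac{\zeta^2}{4(2+A\sqrt d)}-K(3+A\sqrt d)^me^{-A/K}.$$
The right side is positive for a sufficiently large $A$ depending only on $d,D,\zeta$. ∎

### A.4 Proof of Lemma 3

We construct a fixed parameter $z$ and a bounded tilt of the membership probabilities under which $z$ is much better than the origin. Separating large from small coordinates is a standard device for linear threshold functions (Servedio, 2007). The last step adapts the usual monotone coupling of product measures.

Nondegeneracy gives $\Pr(M>0)\ge\delta$. Choose the scale so that $1$ is the largest number $x$ with $\Pr(M\ge x)\ge\delta$. Then $\Pr(M>1)<\delta\le1/2$, so

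$$\Pr(M\ge1)\ge\delta,\qquad\mathbb E\chi\ge\frac1{2e}>0.18. \tag{A7}$$

With $K$ from (F3), put
$$\Gamma=2\sqrt{d/\delta},\qquad n_1=d\big(8Kd(d+1)/\delta\big)^2,\qquad T=4d+26.$$
Fix $\gamma_0=\gamma_0(d,\delta)>0$ so small that

$$8n_1\Gamma^2d\gamma_0^2\le1,\qquad2n_1\gamma_0\le1,\qquad4T\Gamma^2d\gamma_0\le1. \tag{A8}$$

Let $J=\{i:\gamma_i>\gamma_0\}$ and $k=|J|\le d/\gamma_0^2$. We may assume

$$k2^k(\|V\|+5\|I\|)\le\delta/4, \tag{A9}$$

since otherwise the lemma holds.

**Step 1: minimizing over the large coordinates.** The *block* of $\sigma$ consists of the $2^k$ membership vectors agreeing with it outside $J$. Let $\sigma^\flat$ minimize $M$ on the block, with a fixed rule for ties. Put $\theta^\flat=\hat\theta(\sigma^\flat)$ and $|\theta|_\circ^2=\sum_{i\notin J}\langle g_i,\theta\rangle^2$. Consider three events.

- **(a)** No edge of the block, in any direction $j\in J$, has $s_j>0$ at one end and $s_j\ge0$ at the other.
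- **(b)** $M(\sigma^\flat)\ge1/2$.
- **(c)** $|\sum_{i\notin J}\varepsilon_i\langle g_i,\theta\rangle|\le\Gamma|\theta|_\circ$ for every $\theta$.

By (A3) at $\tau=0$, at most a fraction $2V_j$ of all edges in direction $j$ violate (a). So (a) fails with probability at most $k2^k\|V\|$.

If $M(\sigma)\ge1$ and (b) fails, the absolute changes of $\chi$ along the edges of the block sum to at least $e^{-1/2}-e^{-1}>1/5$. By Markov's inequality, this has probability at most $5k2^k\|I\|$.

The projection of a random sign vector onto a subspace of dimension at most $d$ has mean squared norm at most $d$. So (c) fails with probability at most $d/\Gamma^2=\delta/4$. By (A7) and (A9), all three events hold with probability at least $\delta/2$.

Assume that they hold, and let $j\in J$. By minimality and (A2), $s_j\ge0$ at the neighbor of $\sigma^\flat$ in direction $j$. Event (a) then gives $s_j(\sigma^\flat)\le0$. Write $a_j=\langle g_j,\theta^\flat\rangle$.

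If $\sigma_j^\flat=0$, then $a_j\le\ell_j(\theta^\flat)\le0$. If $\sigma_j^\flat=1$, then $\ell_j(\theta^\flat)\ge0$, so $B_j(\theta^\flat)\ge(a_j)_-$. In either case, example $j$ contributes at least $|a_j|/2$ to (A1) at $(\sigma^\flat,\theta^\flat)$. Define
$$\Psi_\sigma(\theta)=\tfrac12\sum_{j\in J}|\langle g_j,\theta\rangle|+B_0(\theta)+\sum_{i\notin J}\sigma_iB_i(\theta).$$
By (A1), (b) and (c), we have $\frac12+\Psi_\sigma(\theta^\flat)\le\frac\Gamma2|\theta^\flat|_\circ$. In particular, $\Gamma|\theta^\flat|_\circ\ge1$. Since $\Psi_\sigma$ is convex and vanishes at zero, the point $u=\theta^\flat/(\Gamma|\theta^\flat|_\circ)$ satisfies

$$|u|_\circ=1/\Gamma,\qquad\Psi_\sigma(u)\le1/2. \tag{A10}$$

**Step 2: replacing $u$ by a fixed point.** Write $|\cdot|_\circ^2$ as a sum of at most $d$ squared linear forms. One of these forms, or its negative, is at least $1/(\Gamma\sqrt d)$ at $u$ on an event $\mathcal P$ of probability at least $\delta/(4d)$ on which (A10) holds.

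Let $z$ be a centerpoint of the law of $u$ given $\mathcal P$, and put $y_i=\langle g_i,z\rangle$. The point $z$ lies in the convex hull of the finite support of this law. Therefore

$$\frac1{\Gamma\sqrt d}\le|z|_\circ\le\frac1\Gamma,\qquad\tfrac12\sum_{j\in J}|y_j|+B_0(z)\le\tfrac12. \tag{A11}$$

It follows that $|z|\le2$, so $|y_i|\le2\gamma_0$ for $i\notin J$.

For each $i\notin J$, convexity provides a closed halfspace $H_i\ni z$ on which $B_i\ge B_i(z)$. Put $\pi_i=\Pr(\sigma_i=1,\ u\in H_i\mid\mathcal P)$. Averaging (A10) gives $\sum_{i\notin J}\pi_iB_i(z)\le1/2$. Split the complement of $J$ into the set $J_1$ where $\pi_i<1/(4(d+1))$ and the remainder $J_2$. Then

$$\sum_{i\in J_2}B_i(z)\le2(d+1). \tag{A12}$$

For $i\in J_1$, the centerpoint property gives
$$\mathbb E\big[-\varepsilon_i\mathbf 1[u\in H_i]\mid\mathcal P\big]=\Pr(u\in H_i\mid\mathcal P)-2\pi_i\ge\frac1{2(d+1)}.$$
The set $J_1$ and the halfspaces are deterministic. Summing over $J_1$, multiplying by $\Pr(\mathcal P)$ and using (F3) yields
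$$\frac{\delta|J_1|}{8d(d+1)}\le K\sqrt{d|J_1|}.$$
Hence $|J_1|\le n_1$. By (A8) and (A11), $\nu=\sum_{i\in J_2}y_i^2$ satisfies $1/(2\Gamma^2d)\le\nu\le1$.

**Step 3: tilting.** Put $h_i=-1$ on $J\cup J_1$ and $h_i=-Ty_i/\nu$ on $J_2$. By (A8), $|h_i|\le1$. Also
$$\|h\|^2\le h_0^2:=d/\gamma_0^2+n_1+2T^2\Gamma^2d.$$
Let $\mathbb E_h$ denote expectation when the signs $\varepsilon_i$ are independent with means $h_i$. Under this law, $\sigma$ vanishes on $J\cup J_1$. By (A1), (A8), (A11) and (A12),
$$L_\sigma(z)\le2d+3+\tfrac12\sum_{i\in J_2}\varepsilon_iy_i.$$
The last sum has mean $-T$ and variance at most one. With probability at least $0.99$ it is at most $-T+10$, and then $M\ge-L_\sigma(z)\ge5$. Thus $\mathbb E_h\chi<0.02$. By (A7),

$$\mathbb E\chi-\mathbb E_h\chi>0.16. \tag{A13}$$

**Step 4: bounding the effect of the tilt.** Start from a uniform sign vector $\varepsilon(0)$. For each $i$ with $h_i\ne0$, set coordinate $i$ to $\operatorname{sign}(h_i)$ at an independent time uniform on $[0,1/|h_i|]$. At time $t\le1$, the coordinates are independent with means $th_i$.

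The process $\langle h,\varepsilon(t)\rangle$ is nondecreasing. By Chebyshev's inequality at time one, it stays at most $x_0=h_0^2+10h_0$ on $[0,1]$ with probability at least $0.99$. On this event, $\sum_{j\ne i}h_j\varepsilon_j\le x_0$ whenever a coordinate $i$ is updated during $[0,1]$.

The update time of coordinate $i$ has density $|h_i|$. Given that it equals $t$, the other coordinates have density
$$\prod_{j\ne i}(1+th_j\varepsilon_j)\le\exp\Big(t\sum_{j\ne i}h_j\varepsilon_j\Big)$$
relative to the uniform law. This is at most $e^{x_0}$ where the sum is at most $x_0$. The update changes $\chi$ by at most $|\chi-\chi^i|$, which depends only on the other coordinates. Summing over updates gives
$$|\mathbb E\chi-\mathbb E_h\chi|\le0.01+e^{x_0}\sum_i|h_i|I_i.$$
Together with (A13), this yields $\|I\|\ge0.15e^{-x_0}/h_0$, a constant depending only on $d$ and $\delta$. ∎

### A.5 Proof of Theorem 5

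Start at scale one. Let $G=\frac12\sum_i\varepsilon_ig_i=\nabla L_\sigma(0)$ and $\mu=\mathbb E\|G\|^2>0$. The nonlinear part of (A1) lies between $\lambda\|\theta\|^2/2$ and $\kappa\lambda\|\theta\|^2/2$. Therefore
$$\frac{\|G\|^2}{2\kappa\lambda}\le M\le\frac{\|G\|^2}{2\lambda}.$$
Expanding the fourth moment gives $\mathbb E\|G\|^4\le3\mu^2$. By the Paley–Zygmund and Markov inequalities, $\mu/2\le\|G\|^2\le24\mu$ with probability at least $1/12-1/24=1/24$.

On this event, $M$ lies in a fixed positive interval whose endpoints have ratio $48\kappa$. Covering it by dyadic intervals, we find a scale at which $\Pr(1\le M\le2)\ge1/(K\log(2\kappa))$. At that scale,
$$\mathbb E[\chi\min(2M,1)]\ge\frac1{K\log(2\kappa)}.$$
Apply Lemma A1 with $w=A\gamma$ and $A=K'm\log(m\kappa)$. For a sufficiently large absolute constant $K'$, the error term is at most half of the last bound. Hence $A\sqrt d\,\|V\|\ge1/(K\log(2\kappa))$. Squaring proves the theorem. ∎

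### A.6 Proof of Proposition 6

The advantage of a threshold $\tau_i$ is $2\mathbb E[\varepsilon_i\mathbf 1[\ell_i(\hat\theta)\le\tau_i]]$. Multiply by $V_i$ and sum over $i$. By (F3), the result is at most $K\sqrt D\|V\|$. Taking the supremum over the thresholds gives $\|V\|^2\le K\sqrt D\|V\|$. ∎

### A.7 Examples for Remark 7

Take $k\ge3$ groups of $n$ examples and $d=k$. Give examples in group $j$ the loss $-\theta_j$. Let $R$ be $\sum_jj\theta_j/(k+1)$ plus a sufficiently large multiple of the distance to the probability simplex. The unique minimizer is the vertex of the group with the most included examples, with ties going to the smallest index. For large $n$, this learner is $1/2$-nondegenerate.

For $i$ in group $j$, we have $V_i=2\mathbb E[\varepsilon_i\mathbf 1[j\text{ wins}]]$. Averaging within the group and applying the central limit theorem gives
$$\sqrt n\,V_i\to\frac2k\,\mathbb E\max_{l\le k}Z_l\le\frac{2\sqrt{2\log k}}k,$$
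where the $Z_l$ are independent standard Gaussians. Hence $\lim_n\sum_iV_i^2\le8\log k/k$.

For the nonconvex example, take $\theta\in\mathbb R$ and losses $-\mathbf 1[\theta=j]$. Let $R(j)=j/(k+1)$ on $\{1,\dots,k\}$ and $R=1$ elsewhere. The vulnerabilities are unchanged, but now $d=D=1$ for every $k$.

## B Details of Section 4

### B.1 One feature

We first attain $(1-\beta,\beta)$ for each $0<\beta\le1/2$. Let $x_i=y_i\xi_i$, where the label is uniform and the margin $\xi_i\in(0,1]$ is independent of it.

For $\beta=1/2$, take $\xi_i=1$. Then $\hat\theta$ is strictly increasing in $\sum_i\sigma_i$. Every $V_i$ equals the largest atom of the $\mathrm{Binomial}(N-1,1/2)$ law, which is $\Theta(N^{-1/2})$.

For $\beta<1/2$, put $k=1/\beta-2$ and $\Pr(\xi_i\le u)=u^k$ on $[0,1]$. Let $r=N^\beta$, so that $Nr^{-k}=r^2$. Implied constants below may depend on $k$.

Define $\psi_t(x)=x/(1+e^{tx})$. The first-order condition shows that $\hat\theta\ge t$ exactly when $\sum_j\sigma_j\psi_t(\xi_j)\ge t$. Each loss is strictly decreasing in $\theta$, so $V_i=\sup_{t>0}p_i(t)$, where
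$$p_i(t)=\Pr\Big(t-\psi_t(\xi_i)\le\sum_{j\ne i}\sigma_j\psi_t(\xi_j)<t\Big).$$

Put $c_0=(1-2^{-k})/2$, $c_1=c_0/32$, $\omega=3/(c_1r)$ and $n=\lceil\log_2N\rceil$. For a constant $c_2\ge1$, the pool has the following properties with probability tending to one.

1. At least $c_0r^2+1$ margins lie in $[1/(2r),1/r]$.
2. $\sum_j\psi_r(\xi_j)\le c_2r$.
3. Each interval $[2j\omega,(2j+1)\omega]$, $1\le j\le n$, contains a margin.
4. At most $O(r^2\log^kN)$ margins lie below $(2n+2)\omega$.

Properties 1 and 4 follow from binomial concentration. Each interval in property 3 has expected count $\Omega(r^2/\log N)$, so a union bound applies. The sum in property 2 has mean at most $Nk\int_0^\infty x^ke^{-rx}dx=O(r)$. Its terms lie in $[0,1/r]$, so its variance is $O(1)$. Fix such a pool, with $N$ large.

**Extreme thresholds.** For $t>c_2r$, property 2 gives $p_i(t)=0$. For $t<c_1r$, every margin in property 1 has $\psi_t\ge1/(8r)$. Except with probability $e^{-c_0r^2/8}\le1/N$, at least a quarter of those other than $i$ are included. The sum is then at least $c_1r$, so $p_i(t)\le1/N$.

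**Central thresholds.** Let $c_1r\le t\le c_2r$. The Erdős–Littlewood–Offord inequality (Erdős, 1945) states that a uniformly random subset sum of $l$ numbers, each at least $a>0$, falls in any half-open interval of length $a$ with probability at most $l^{-1/2}$. Property 1 supplies $\Omega(r^2)$ weights of size $\Omega(1/r)$, while $\psi_t(\xi_i)\le1/t=O(1/r)$. Conditioning on the remaining bits gives $p_i(t)=O(1/r)$ for every $i$.

Examples with $\xi_i\ge(2n+2)\omega$ satisfy a stronger bound. For $x\ge2\omega$,
$$(\log\psi_t)'(x)\le1/x-t/2\le-1/\omega.$$
Choose one margin from each interval in property 3. Their weights decrease successively by a factor greater than two, and the smallest exceeds $\psi_t(\xi_i)$. Their $2^n$ subset sums are therefore more than $\psi_t(\xi_i)$ apart. Conditioning on all other bits gives $p_i(t)\le2^{-n}\le1/N$.

Combining these bounds with property 4,
$$V_{\max}=O(1/r),\qquad\sum_iV_i=O(r\log^kN).$$
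Lemma 1 and Theorem 4 give $V_{\max}\sum_iV_i\ge c(1,1,1/2)$. Both bounds are thus tight up to a factor $O(\log^kN)$. Hence $V_{\max}=N^{-\beta+o(1)}$ and $V_{\rm avg}=N^{-(1-\beta)+o(1)}$.

### B.2 Proof of Theorem 9

Put $\beta_1=\beta_{\max}$ and $\beta_2=1-\beta_{\rm avg}$. By assumption, $0<\beta_1\le\beta_2\le1/2$. Draw an axis $j\in\{1,2\}$ uniformly, and place on it an example from Appendix B.1 with parameter $\beta_j$.

The objective separates over the two coordinates, and each axis receives $(1/2+o(1))N$ examples with probability tending to one. Therefore
$$V_{\max}=N^{-\min(\beta_1,\beta_2)+o(1)},\qquad V_{\rm avg}=N^{\max(\beta_1,\beta_2)-1+o(1)}.$$
Since $N=4S$, these are the required exponents. ∎
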